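\documentclass[oneside,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{sas}[thm]{Standing Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\UU}{\mathbb U}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\EN}{\mathcal E}
\newcommand{\fu}{\mathfrak U}
\newcommand{\fv}{\mathfrak V}
\newcommand{\lz}{\mathbb L^0_+}
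\newcommand{\eps}{\varepsilon}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}

\begin{document}

\title[Random endowment and differentiability]{Optimal consumption with random endowment in semimartingale markets: a sharp condition on the clock for differentiability of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study utility maximization from consumption in a semimartingale market with cone constraints, a random endowment and a stochastic clock. Karatzas and \v Zitkovi\'c asserted that the value function is continuously differentiable; an example of Larsen, Soner and \v Zitkovi\'c shows that this can fail. For utility fields with the Inada property, and with finite value functions with and without the endowment, we prove continuous differentiability in the interior of the domain whenever the clock starts at time zero. For any other clock, every countable subset of $(0,\infty)$ is the set of positive kinks in some model on an extension of the probability space. For general clocks and nonnegative endowments, differentiability at positive wealth holds if prices are continuous up to and including the start of the clock. Neither a condition on asymptotic elasticity nor a superhedge of the endowment is needed. In both cases of differentiability we obtain an envelope formula at optimal strategies and, in unconstrained arbitrage-free markets, uniqueness of the marginal utility-based price of a single claim at nonzero positions, if its absolute value can be superhedged.
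\end{abstract}

\maketitle

\section{Introduction}

The derivative of an agent's value function is the price the agent puts on an extra unit of wealth. It determines consumption in Merton's solution \cite{Mer71} of the investment-consumption problem. In the duality method for incomplete markets \cite{KLSX91} it is the Lagrange multiplier that selects the right dual problem. When all wealth is received at time zero, the existence of this derivative is well understood. Kramkov and Schachermayer \cite{KS99,KS03} established it for terminal wealth in general semimartingale markets, and Mostovyi \cite{Mos15} did so for consumption according to a stochastic clock.

An endowment that cannot be hedged changes the picture. Cvitani\'c, Schachermayer and Wang \cite{CSW01} solved the terminal-wealth problem for bounded endowments by means of finitely-additive measures. Karatzas and \v Zitkovi\'c \cite{KZ03} added consumption and cone constraints. Their main result, \cite[Theorem 3.10]{KZ03}, assumes reasonable asymptotic elasticity. It states, among other things, that the value function $\fu$ is continuously differentiable, and that the optimal consumption is obtained from the dual problem at $y=\fu'(x)$.

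Existence and duality have since been extended to unbounded endowments by Hugonnier and Kramkov \cite{HK04} and \v Zitkovi\'c \cite{Zit05}, to general utility fields by Mostovyi \cite{Mos17}, and to borrowing constraints by Mostovyi and S\^irbu \cite{MS20}. Differentiability, however, turned out to be false in general. Larsen, Soner and \v Zitkovi\'c \cite[Example 6.1]{LSZ20} found a logarithmic terminal-wealth problem whose value function has a kink, which led to the erratum \cite{CSW17}. Terminal wealth is a special case of \cite{KZ03}, so that paper is affected as well. The general theorems of \cite{HK04,Mos17,MS20} are formulated with supergradients. Smoothness is known for uniquely super-replicable endowments \cite{LSZ20}, along rays on which wealth and endowment are scaled together \cite[Lemma 17]{Sio15}, and in particular Markovian models such as \cite{DFSZ97}. We know of no general result on differentiability in wealth, even for consumption at a rate $c_t\,dt$ or for continuous prices.

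This paper determines the clocks for which the assertion of \cite{KZ03} is true, and proves it for them under much weaker hypotheses. Throughout, we assume the Inada conditions and finiteness of the value functions with and without the endowment.

First, if the clock starts at time zero, then $\fu$ is continuously differentiable in the interior of its domain, for every semimartingale price process (Theorem \ref{main}). The clock may be random, the horizon infinite, and borrowing restricted. The endowment need not have a superhedge, asymptotic elasticity plays no role, and an optimal strategy need not exist. When one does exist, $\fu'(x)$ is the marginal utility of the first money spent.

Secondly, no other clock has this property. If the clock starts later, then one bounded jump of the price, constructed on an extension of the probability space, produces any prescribed countable set of kinks in $(0,\infty)$ (Theorem \ref{sharp}).

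Thirdly, for an arbitrary clock it suffices that prices be continuous up to and including the time at which the clock starts. This gives differentiability in the whole interior of the domain for unconstrained portfolios. Under cone constraints it gives differentiability on $(0,\infty)$ for nonnegative endowments, and we show that a kink at zero is then possible. Continuity is sufficient but not necessary, and we do not classify the individual markets in which a late clock gives a smooth value function.

As an application we consider the model of \cite{HK04,Mos17} with one claim. If the clock starts at zero or prices are continuous, the marginal utility-based price is unique at every nonzero position in the interior of the domain. At the zero position it is known that uniqueness can fail \cite{HKS05}.

The idea of absorbing a small change of wealth into early consumption is that of Benveniste and Scheinkman \cite{BS79}. It does not apply directly here, since a slightly poorer agent who copies a given portfolio may be ruined by an arbitrarily early jump. We instead run one plan at reduced scale, save part of its early consumption, and use the savings to start a small copy of a second plan on the event where they suffice. This shows that the multiplier $y$ can be recovered from the optimal dual process. A related fact, that in a Brownian filtration the dual optimizer loses no mass while wealth stays away from its lower bound, is due to Gu, Lin and Yang \cite{GLY16}. Our use of convex combinations and of the finiteness of the dual value function follows \cite{KS99,KS03,Mos15}.

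Section \ref{model} describes the market and a splitting property of portfolios. Section \ref{opt} states the main results. Section \ref{examples} contains applications and counterexamples, including the proof of Theorem \ref{sharp}, and Appendix \ref{app} proves Theorem \ref{main}. Where the bibliography gives an arXiv number, cited statements are numbered as in that version.

\section{The model}\label{model}

\subsection{The financial market}
Let $(\Omega,\FF,(\FF_t)_{t\ge0},\PP)$ satisfy the usual conditions, with $\FF_0$ trivial. All amounts are discounted. The model consists of
\begin{itemize}
\item[(i)] an $\R^d$-valued semimartingale $S$ of prices, and a closed convex cone $\KK\subseteq\R^d$;
\item[(ii)] a {\bf clock} $\kappa$, i.e., a real-valued, nondecreasing, adapted RCLL (right-continuous with left limits) process with $\kappa_0=0$ and $\PP[\kappa_\infty>0]>0$;
\item[(iii)] a real-valued adapted RCLL process $B$, the {\bf credit line}. It represents the endowment received so far plus the overdraft allowed.
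\end{itemize}
A finite horizon $T$ corresponds to $S$, $\kappa$ and $B$ being constant on $[T,\infty)$. The clock starts at the stopping time
\[
\tau\triangleq\inf\{t\ge0:\kappa_t>0\}.
\]
Since $\FF_0$ is trivial, either $\tau=0$ a.s.\ or $\tau>0$ a.s.

Let $m$ be the $\sigma$-finite measure $m(A)=\EE\int_0^\infty\ind{A}\,d\kappa$ on the progressive sets. We write $\lz$ for the finite nonnegative progressive processes, identified $m$-a.e., and put $\scl Yc=\int Yc\,dm$.

A {\bf portfolio} is a predictable, $S$-integrable, $\KK$-valued process $H$; its gains process $H\cdot S$ starts at zero. A consumption rate $c\in\lz$ has cumulative consumption $C_t=\int_{[0,t]}c\,d\kappa$. The pair $(H,c)$ is {\bf $x$-feasible} if
\begin{equation}\label{feas}
x+(H\cdot S)_t-C_t+B_t\ge0\quad\text{for all }t\ge0,\text{ a.s.}
\end{equation}
A portfolio $H$ is called $x$-feasible if $(H,0)$ is. Let $\cA(x)$ be the set of rates $c$ that belong to some $x$-feasible pair, and let $\cA^0(x)$ be the same set for $B\equiv0$. We put
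\[
x_0\triangleq\inf\{x\in\R:\cA(x)\ne\emptyset\}\ge-B_0
\]
and assume $x_0<\infty$. The set $\{(x,c):c\in\cA(x)\}$ is convex, and for $z>0$
\begin{equation}\label{add}
\cA(x)+\cA^0(z)\subseteq\cA(x+z),\qquad \cA^0(z)=z\cA^0(1),\qquad e^{-\kappa}\in\cA^0(1).
\end{equation}

\subsection{Connections with earlier models}
The following property is used for the existence of optimal consumption, but not for differentiability.

\begin{defn}\label{regular}
The budget sets are {\bf regular} if
\begin{itemize}
\item[(R1)] for each $x$, every $[0,\infty]$-valued $m$-a.e.\ limit of a sequence in $\cA(x)$ belongs to $\cA(x)$;
\item[(R2)] there is $b>-x_0$ such that $\cA(x)\subseteq\cA^0(x+b)$ for all $x\ge x_0$.
\end{itemize}
\end{defn}

\begin{exam}[The model of \cite{KZ03}]\label{exKZ}
The horizon is $T$, and $\kappa_t=\mu([0,t])$ for a probability measure $\mu$ on $[0,T]$ that is diffuse on $[0,T)$ and has $\mu([0,t])<1$ for $t<T$. The total endowment $\EN_T$ is bounded and nonnegative. The set $\MM$ of equivalent probabilities, under which all gains processes bounded from below are supermartingales, is nonempty. One requires that $H\cdot S$ be bounded from below and that $x+(H\cdot S)_T+\EN_T\ge C_T$. Conditioning under some $\QQ\in\MM$ shows that this is \eqref{feas} with
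\[
B=\|\EN_T\|_\infty\ind{[0,T)}+\EN_T\ind{[T,\infty)} .
\]
So (R2) holds. By Fatou's lemma, (R1) follows from the budget characterization
\begin{equation}\label{budget}
c\in\cA(x)\iff \EE_\QQ[C_T-\EN_T]\le x\ \text{ for all }\QQ\in\MM\qquad(x\in\R).
\end{equation}
This is derived in \cite[Proposition 2.12]{KZ03} from the optional decomposition of \cite{FK97}. That theorem needs a closedness property of the set of gains processes, which holds, for instance, when $\KK$ is polyhedral \cite{CWZ11,CS11}. We list \eqref{budget} as a hypothesis where we use it.
\end{exam}

\begin{exam}[The model of \cite{HK04,Mos17} with one claim]\label{exHK}
The horizon is $T$, the clock is bounded, $\KK=\R^d$, and an equivalent local martingale measure exists. The claim satisfies $|\EN_T|\le X'_T$ for a maximal nonnegative wealth process $X'$. One requires that $X=x+H\cdot S$ be acceptable, i.e., a nonnegative wealth process minus a maximal one, and that $X_T+\EN_T\ge C_T$. Such an $X$ is a supermartingale under the local martingale measures that make $X'$ a martingale \cite[Lemma 4]{HK04}. The requirement is therefore \eqref{feas} with $B=X'\ind{[0,T)}+\EN_T\ind{[T,\infty)}$. Here (R2) follows from $B\le X'$, and (R1) from the budget characterization in \cite[Lemma 3.3]{Mos17}.
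\end{exam}

The prohibition of borrowing against future income, studied in \cite{MS20}, is the case in which $B$ is the cumulative income itself.

\subsection{Splitting of portfolios before the clock starts}

\begin{defn}\label{split}
Let $\cA(a)\neq\emptyset$. The model {\bf splits at $a$} if, for every $x>a$ and every $x$-feasible portfolio $H$, there is an $a$-feasible portfolio $H^a$ such that $(H-H^a)\ind{(0,\tau]}$ is $\KK$-valued and
\begin{equation}\label{D}
D\triangleq x-a+(H-H^a)\cdot S\ \ge0\quad\text{on }[0,\tau].
\end{equation}
We then call $\xi\triangleq D_\tau\ind{\{\tau<\infty\}}$ a {\bf surplus} of $H$.
\end{defn}

Thus, until the clock starts, the wealth in excess of $a$ is kept in a separate account that never draws on the credit line.

\begin{prop}\label{suff}
Let $\bar H$ be an $a$-feasible portfolio such that $-\bar H\ind{(0,\tau]}$ is $\KK$-valued. The model splits at $a$ in each of the following cases:
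\begin{itemize}
\item[(a)] $\tau=0$ (the condition on $-\bar H$ is then void);
\item[(b)] the stopped process $S^\tau$ is continuous;
\item[(c)] $A\triangleq a+\bar H\cdot S+B$ is nondecreasing, and $A^\tau$ and $S^\tau$ have no common jumps.
\end{itemize}
\end{prop}

\begin{proof}
Let $x>a$, let $H$ be $x$-feasible, and put $M=(H-\bar H)\cdot S$. The process $H-\bar H$ is $\KK$-valued on $(0,\tau]$.

(a) Take $H^a=\bar H$.

(b) Let $\rho=\inf\{t:x-a+M_t\le0\}$ and $H^a=\bar H+\ind{\{\rho\le\tau\}}\ind{(\rho,\infty)}(H-\bar H)$. If $\rho\le\tau$ and $\rho<\infty$, continuity gives $a+(\bar H\cdot S)_\rho=x+(H\cdot S)_\rho$. Hence $a+H^a\cdot S$ equals either $a+\bar H\cdot S$ or $x+H\cdot S$ at each time, and $H^a$ is $a$-feasible. On $[0,\tau]$ we have $D=x-a+M^\rho\ge0$.

(c) Put $N=x+H\cdot S+B=x-a+M+A\ge0$, and work on $[0,\tau]$. For $\eta>0$ let $\Phi^\eta$ be the finite-variation solution of
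\[
d\Phi^\eta_t=-\Phi^\eta_{t-}\frac{dA_t}{N_t+\eta},\qquad \Phi^\eta_0=\frac{x-a}{N_0+\eta}\le1 .
\]
At a jump of $A$ we have $\Delta A=\Delta N\le N$. So $\Phi^\eta$ is positive and nonincreasing. Integration by parts gives
\[
d\big(\Phi^\eta(N+\eta)\big)=\Phi^\eta_-\,dN+(N+\eta)\,d\Phi^\eta=\Phi^\eta_-\,dM,
\]
whence $0\le x-a+\Phi^\eta_-\cdot M\le N+\eta$. By the exponential formula, $\Phi^\eta_-/\Phi^\eta_0$ is monotone in $\eta$. Therefore $\Phi^\eta_-$ converges pointwise, as $\eta\downarrow0$, to a predictable process $\phi$ with values in $[0,1]$. Dominated convergence for stochastic integrals yields
\[
0\le x-a+\phi\cdot M\le N\quad\text{on }[0,\tau].
\]
Let $H^a=\phi\bar H+(1-\phi)H$ on $(0,\tau]$, and $H^a=\bar H$ elsewhere. On $[0,\tau]$ we get $D=x-a+\phi\cdot M\ge0$ and $a+H^a\cdot S+B=N-D\ge0$. After $\tau$, the process $a+H^a\cdot S+B$ has the increments of $A$, so it remains nonnegative.
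\end{proof}

\section{The optimization problem}\label{opt}

\subsection{The preference structure}

\begin{defn}
A {\bf utility field} is a function $U(\omega,t,z)$, $z>0$, which is progressive in $(\omega,t)$ for each $z$. As a function of $z$ it is real-valued, increasing, strictly concave and $C^1$, and its derivative $U'$ satisfies the Inada conditions $U'(\omega,t,0+)=\infty$ and $U'(\omega,t,\infty)=0$.
\end{defn}

We usually suppress $(\omega,t)$, and define $U(0)$, $U'(0)$ and $U'(\infty)$ as limits. Let $I:[0,\infty]\to[0,\infty]$ be the inverse of $U'$, and let
\[
V(y)\triangleq\sup_{z>0}\,[U(z)-zy]\in(-\infty,\infty],\qquad y\ge0 .
\]
The function $V$ is continuous, finite for $y>0$, and strictly convex where finite. Moreover $U(z)=V(U'(z))+zU'(z)$ for $z>0$. For $c\in\lz$ we set $\UU(c)=\int U(c)\,dm$, with the value $-\infty$ if $U(c)^-$ is not integrable.

\subsection{The optimization problem and the main results}
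The value functions with and without the endowment are
\begin{equation}\label{primal}
\fu(x)\triangleq\sup_{c\in\cA(x)}\UU(c),\qquad \fu_0(x)\triangleq\sup_{c\in\cA^0(x)}\UU(c)\qquad\text{\sf (Primal problem)}.
\end{equation}

\begin{sas}\label{sa}
We have $\fu_0(x)>-\infty$ for all $x>0$, and $\fu(x)<\infty$ for some $x>x_0$.
\end{sas}

For $y\ge0$ and $Y\in\lz$ define
\[
\|Y\|\triangleq\sup_{c\in\cA^0(1)}\scl Yc,\qquad
\pi(y,Y)\triangleq\sup\{\scl Yc-xy:\ x\in\R,\ c\in\cA(x)\}.
\]
Think of $Y$ as a system of prices for consumption. Then $\|Y\|$ is the worth of one unit of cash to an agent without endowment, and $\pi(y,Y)$ is the worth of the endowment when cash has the price $y$. We put
\begin{equation}\label{dual}
\fv(y)\triangleq\inf\Big\{\int V(Y)\,dm+\pi(y,Y):\ Y\in\lz,\ \pi(y,Y)<\infty\Big\}\qquad\text{\sf (Dual problem)}.
\end{equation}
The integral is well defined in $(-\infty,\infty]$, because $V(Y)\ge U(c)-cY$ and some feasible $c$ has finite utility. Subsection \ref{secKZ} identifies \eqref{dual} with the dual problem of \cite{KZ03}.

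\begin{thm}\label{main}
Under the Standing Assumption \ref{sa} the following hold.
\begin{itemize}
\item[(i)] The function $\fu$ is finite, concave and nondecreasing on $(x_0,\infty)$, and
\[
\fv(y)=\sup_{x>x_0}[\fu(x)-xy]\ \ (y\ge0),\qquad \fu(x)=\min_{y\ge0}[\fv(y)+xy]\ \ (x>x_0).
\]
If $\fv(y)<\infty$, the Dual problem has a unique solution $Y^y$.

\item[(ii)] If the model splits at $a$, then $\fu$ is continuously differentiable on $(a,\infty)$, and $\fv$ is strictly convex on $(\fu'(\infty),\fu'(a+))$. For $x>a$ and $y=\fu'(x)$ we have
\begin{equation}\label{norm}
y=\|Y^y\| .
\end{equation}
In particular, $\fu$ is continuously differentiable
\begin{itemize}
\item[(a)] on $(x_0,\infty)$, if $\tau=0$;
\item[(b)] on $(x_0,\infty)$, if $S^\tau$ is continuous and $\KK$ is a linear space;
\item[(c)] on $(0,\infty)$, if $S^\tau$ is continuous and $B\ge0$;
\item[(d)] on $(0,\infty)$, if $B$ is nonnegative and nondecreasing, and $B^\tau$ and $S^\tau$ have no common jumps.
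\end{itemize}

\item[(iii)] Suppose that the model splits at $a$, that $x>a$, and that $(\hat H,\hat c)$ is an optimal $x$-feasible pair. Then $\hat c=I(Y^y)$ with $y=\fu'(x)$, and for any surplus $\xi$ of $\hat H$
\begin{equation}\label{env}
(x-a)\,\fu'(x)=\lim_{\eps\downarrow0}\frac1\eps\,\EE\int_0^\infty U'(t,\hat c_t)\,d(\hat C_t\wedge\eps\xi).
\end{equation}
If $\tau=0$, this reads
\begin{equation}\label{env0}
\fu'(x)=\lim_{\eps\downarrow0}\frac1\eps\,\EE\int_0^\infty U'(t,\hat c_t)\,d(\hat C_t\wedge\eps).
\end{equation}

\item[(iv)] Suppose that the budget sets are regular and that $\fv(y)<\infty$ for all $y>0$. Then for each $x>x_0$ the Primal problem has a unique solution. It equals $I(Y^y)$ for every supergradient $y$ of $\fu$ at $x$. The function $\fu$ is strictly increasing and strictly concave on $(x_0,\infty)$. The function $\fv$ is continuously differentiable on $(0,\infty)$, with
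\[
y\,\fv'(y)=\pi(y,Y^y)-\scl{Y^y}{I(Y^y)} .
\]
\end{itemize}
\end{thm}

The condition $\tau=0$ in (ii)(a) cannot be weakened.

\begin{thm}\label{sharp}
Let $\kappa$ be a clock with $\tau>0$, and let $\Sigma\subseteq(0,\infty)$ be countable. On an extension of the filtered probability space there is a model with clock $\kappa$, cone $\KK=\R$ and utility field $U(t,z)=e^{-\kappa_t}\log z$, which has the following properties.
\begin{itemize}
\item[(i)] The processes $S$ and $B$ are bounded, and constant except at one deterministic time. The process $B$ is nondecreasing with $B_0=0$. An equivalent martingale measure exists, and the Standing Assumption \ref{sa} holds.
\item[(ii)] The set of points of $(0,\infty)$ at which $\fu$ is not differentiable is exactly $\Sigma$.
\end{itemize}
\end{thm}

\begin{rem}
The new assertions are parts (ii) and (iii) of Theorem \ref{main}, and Theorem \ref{sharp}. Existence and conjugacy are known in the models of \cite{KZ03,Mos17,MS20}, with other parametrizations of the dual problem. We prove (i) and (iv) in the present setting to keep the paper self-contained.
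\end{rem}

\begin{rem}
Let $\kappa=\ind{[T,\infty)}$, let $S$ be continuous, and let $B\ge0$ and $x>0$. Put $\hat X=x+\hat H\cdot S$, and let $\rho$ be its first zero. With the surplus from Proposition \ref{suff}(b), formula \eqref{env} becomes
\[
x\,\fu'(x)=\EE\big[\hat X_{T\wedge\rho}\,U'(T,\hat c_T)\big].
\]
For $B\equiv0$ this is the formula for the derivative in \cite{KS99}.
\end{rem}

\section{Examples}\label{examples}

\subsection{A clock that starts late}
We prove Theorem \ref{sharp}. The construction elaborates the mechanism behind \cite[Example 6.1]{LSZ20}: solvency bounds the position in the stock by a nonsmooth function of wealth, and the bound is attained.

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{The bound on the position.} Write $\Sigma=\{d_j\}$, choose $w_j>0$ with $\sum_jw_j(1+d_j)\le1$, and put
\[
\varphi(x)=x+\frac{x}{1+x}+\sum_jw_j(x\wedge d_j),\qquad x\ge0 .
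\]
This function is concave, its one-sided slopes lie in $(1,3]$, and $x\le\varphi(x)\le\min(3x,x+2)$. Its set of kinks is $\Sigma$. Let $\ell_i(x)=\alpha_ix+\beta_i$, $i\ge1$, be supporting lines of $\varphi$ at the positive rationals. Then $\alpha_i\in(1,3]$, $\beta_i\in[0,2]$, and $\varphi=\inf_i\ell_i$ on $(0,\infty)$. Define
\[
k_i(x)=\int_0^1\frac{2r\,dr}{\ell_i(x)-\varphi(x)+r}\le2 .
\]
Since $\ell_i(x)-\varphi(x)\ge(\alpha_i-1)x-2$, the number $M_i=\sup_{x>0}(1+x)k_i(x)$ is finite. Choose $p_i>0$ with $\sum_{i\ge1}p_i\le\frac12$ and $\sum_{i\ge1}p_iM_i\le\frac18$, and let $p_0=1-\sum_{i\ge1}p_i$.

\emph{The market.} Choose $t_0>0$ with $\PP[t_0<\tau<\infty]>0$, and let $F=\{\tau>t_0\}$. Adjoin random variables $\iota$ and $\eta$, independent of each other and of $\FF$, which are revealed at time $t_0$. Here $\PP[\iota=i]=p_i$, and $\eta$ has density $2r$ on $(0,1)$. Set
\[
(Z,E)=\begin{cases}(1,0),&\iota=0,\\ \big(-1/\alpha_i,\ (\beta_i+\eta)/\alpha_i\big),&\iota=i\ge1,\end{cases}
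\]
and $S=Z\ind{F}\ind{[t_0,\infty)}$, $B=E\ind{F}\ind{[t_0,\infty)}$. Changing the weight of $\{\iota=0\}$ gives an equivalent martingale measure.

\emph{The value function.} Let $x>0$. A portfolio acts only through $h=H_{t_0}$, which is measurable with respect to the original $\sigma$-algebra. Put $N=x+\ind F(hZ+E)$. As $\kappa_{t_0}=0$ on $F$, feasibility means $C_\infty\le N$, and $N$ agrees $m$-a.e.\ with the adapted process $x+H\cdot S+B$. By independence, $N\ge0$ if and only if $-x\le h\le\varphi(x)$ on $F$.

For such $h$, the feasible rates are $c=N\tilde c$ with $\int_0^\infty\tilde c\,d\kappa\le1$. Their utility is $\EE[\zeta\log N]+\UU(\tilde c)$, where $\zeta=\int_0^\infty e^{-\kappa}d\kappa\le1$. The supremum $u_*$ of $\UU(\tilde c)$ is finite: use $\log z\le z$ for an upper bound and $\tilde c=e^{-\kappa}$ for a lower bound. Conditioning on the original $\sigma$-algebra, we find
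\[
\fu(x)=u_*+\EE[\zeta\ind{F^c}]\log x+\EE[\zeta\ind F]\sup_{-x\le h\le\varphi(x)}f(x,h),
\]
where $\EE[\zeta\ind F]>0$ and
\[
f(x,h)=p_0\log(x+h)+\sum_{i\ge1}p_i\,\EE\log\frac{\ell_i(x)-h+\eta}{\alpha_i}.
\]
Thus $\fu(x)<\infty$. Also $\fu_0(x)\ge\UU(xe^{-\kappa})>-\infty$, and (i) is proved.

Since $\EE[1/\eta]<\infty$, one-sided derivatives may be taken under the sum and the expectation. The left derivative of $f(x,\cdot)$ at $\varphi(x)$ is
\[
\chi(x)\triangleq\frac{p_0}{x+\varphi(x)}-\sum_{i\ge1}p_ik_i(x)\ge\frac1{8x}-\frac1{8(1+x)}>0 .
\]
By concavity the supremum is attained at $h=\varphi(x)$. The one-sided derivatives of $x\mapsto f(x,\varphi(x))$ are
\[
\frac{p_0}{x+\varphi(x)}+\sum_{i\ge1}p_i\alpha_ik_i(x)+\chi(x)\varphi'_\pm(x),
\]
and they differ exactly when $x\in\Sigma$.
\end{proof}

\subsection{Bounded endowments and finitely-additive measures}\label{secKZ}
We return to Example \ref{exKZ}, with the hypotheses of \cite{KZ03} on preferences: $U$ is reasonably elastic in the sense of \cite[Definition 3.1]{KZ03}, and $\fu(x)<\infty$ for some $x>0$. Then $U(\cdot,z)$ is bounded for each $z>0$, so the Standing Assumption \ref{sa} holds.

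\begin{cor}\label{corKZ}
Fix $\mu$. The function $\fu$ is continuously differentiable on $(0,\infty)$ in every model that satisfies these hypotheses if and only if $\mu([0,t])>0$ for all $t>0$. If $S$ is continuous, then $\fu$ is continuously differentiable on $(0,\infty)$ for every $\mu$.
\end{cor}

\begin{proof}
The positive statements follow from Theorem \ref{main}(ii)(a),(c). If $\mu([0,t])=0$ for some $t>0$, take the model of Theorem \ref{sharp} with $\Sigma\neq\emptyset$. There $F=\Omega$, and feasibility reduces to the terminal constraint of Example \ref{exKZ} with $\EN_T=E$. The field $e^{-\mu([0,t])}\log z$ is reasonably elastic.
\end{proof}

We recall the dual objects of \cite{KZ03}. The set $\DD$ is the weak$^*$ closure of $\MM$ in $(\mathbb L^\infty)^*$; it is convex and compact. For $\QQ\in\DD$, let $L^\QQ_t$ be the density of the largest countably-additive measure on $\FF_t$ dominated by $\QQ$. There is a nonnegative RCLL supermartingale $Y^\QQ$, with $Y^\QQ_0\le1$, such that $Y^\QQ_t=L^\QQ_t$ a.s.\ for each $t\in[0,T]$ outside a countable subset of $[0,T)$ \cite[Proposition 2.3]{KZ03}. The partitions of $[0,T]$ used below are nested, have mesh tending to zero, and have no interior points in this countable set.

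\begin{prop}\label{propKZ}
Assume in addition \eqref{budget}. For every $y>0$,
\begin{equation}\label{KZdual}
\fv(y)=\min_{\QQ\in\DD}\Big\{\int V(yY^\QQ)\,dm+y\,\QQ(\EN_T)\Big\}<\infty ,
\end{equation}
and each minimizer satisfies $yY^\QQ=Y^y$ and $y\,\QQ(\EN_T)=\pi(y,Y^y)$.

Suppose that $\mu([0,t])>0$ for all $t>0$, and let $x>x_0$ and $y=\fu'(x)$. Then each minimizer has $Y^\QQ_0=1$. Equivalently, the optimal consumption $\hat c_t=I(t,yY^\QQ_t)$ satisfies
\[
\fu'(x)=\lim_{t\downarrow0}U'(t,\hat c_t)\quad\text{a.s.}
\]
\end{prop}

\begin{proof}
Reasonable elasticity gives $\gamma\in(0,1)$ and $z_0>0$ such that $U(\lambda z)\le\lambda^\gamma U(z)$ for $\lambda\ge1$ and $z\ge z_0$ \cite[Proposition 3.7]{KZ03}. Hence $\fu_0(\lambda)\le\lambda^\gamma\fu_0(1+z_0)$. As $\fu_0(x)\le\fu(x)\le\fu_0(x+\|\EN_T\|_\infty)$ for $x>0$, the function $\fu$ grows sublinearly, and $\fv(y)<\infty$.

Let $\QQ\in\DD$, and let $c\in\lz$ be bounded. For each partition,
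\[
\QQ(C_T)\ge\sum_j\EE\big[Y^\QQ_{t_j}(C_{t_j}-C_{t_{j-1}})\big].
\]
Right-continuity and Fatou's lemma give $\QQ(C_T)\ge\scl{Y^\QQ}c$. By \eqref{budget} and truncation of $c$, it follows that $\pi(y,yY^\QQ)\le y\,\QQ(\EN_T)$. So the expression in braces in \eqref{KZdual} is at least $\fv(y)$.

Conversely, put $Y=Y^y$ and $\pi=\pi(y,Y)$. Since $1\in\cA(1)$, the process $Y$ is $m$-integrable. By \eqref{budget}, a bounded $c\in\lz$ belongs to $\cA(x)$ for $x=\max_{\QQ\in\DD}\QQ(C_T-\EN_T)$. Hence
\[
\max_{\QQ\in\DD}\,\big[y\,\QQ(C_T-\EN_T)-\scl Yc\big]\ge-\pi .
\]
The minimax theorem \cite{Sion58} provides a single $\QQ\in\DD$ for which the bracket is at least $-\pi$ for all bounded $c\in\lz$. Taking $c=0$, and then scaling $c$, we obtain
\[
y\,\QQ(\EN_T)\le\pi,\qquad \scl Yc\le y\,\QQ(C_T).
\]
Apply the second inequality to $c=\ind F\ind J$, with $J=(s,t]\cap(0,T)$ and $F\in\FF_s$. Its left side is countably additive in $F$, so
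\[
\EE\Big[\int_JY\,d\mu\,\Big|\,\FF_s\Big]\le y\,\mu(J)L^\QQ_s .
\]
Along our partitions, the sets $F\times J$ generate the predictable $\sigma$-algebra on $\Omega\times(0,T)$. Since $\mu$ is diffuse on $(0,T)$, there $Y$ agrees $m$-a.e.\ with a predictable process, and $Y^\QQ_-=Y^\QQ$ $m$-a.e. Martingale convergence under $m$ thus gives $Y\le yY^\QQ$ on $(0,T)$. If $\mu$ charges $T$, the choice $c=\ind F\ind{\{T\}}$ with $F\in\FF_T$ gives the same inequality at $T$. As $V$ decreases, this $\QQ$ attains $\fv(y)$. The description of the minimizers follows from the uniqueness of $Y^y$.

For the last assertion, $\hat c$ is optimal and $y>0$ by Theorem \ref{main}(iv). A change of time and optional sampling give $\EE\int_0^TY^\QQ\,d(\hat C\wedge\eps)\le\eps Y^\QQ_0$. Then \eqref{env0} yields $y\le yY^\QQ_0$.
\end{proof}

\subsection{Marginal utility-based prices}
For $q>0$, let $\cA_q(x)$ and $\fu(x,q)$ be the budget set and the value function for the credit line $qB$.

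\begin{prop}\label{joint}
Suppose that the Standing Assumption \ref{sa} holds and that the model splits at $a$. Then $\fu(x,q)$ is finite and jointly continuously differentiable on $\{q>0,\ x>qa\}$.
\end{prop}

\begin{proof}
On this open convex set $\fu$ is concave, bounded below by $\fu_0(x-qa)>-\infty$, and finite for $q=1$. It is therefore finite. By scaling, the model with credit line $qB$ splits at $qa$, so $\partial_x\fu$ exists by Theorem \ref{main}.

Next we show that $h(\lambda)=\fu(\lambda x,\lambda q)$ is differentiable at $1$. For terminal wealth and a finite dual value function, this is \cite[Lemma 17]{Sio15}. Take $c^n\in\cA_q(x)$ with $\UU(c^n)\to h(1)$. After passing to convex combinations, $c^n\to\bar c$ a.e. The convex cone
\[
\GG=\{(\lambda,\lambda c):\lambda>0,\ c\in\cA_q(x)\}
\]
satisfies the hypothesis of Lemma \ref{lemdual}, because $\cA^0(x-qa)\subseteq\cA_q(x)$. For a supergradient $r$ of $h$ at $1$, apply that lemma with $y=r$ to the sequence $(1,c^n)$. The number $\pi$ in the lemma is a finite supremum of a linear function over a cone, so $\pi=0$. Hence $r=\lim_n\scl{U'(\bar c)}{c^n}$, and $r$ is unique.

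Thus $\fu$ has two-sided derivatives at $(x,q)$ in the independent directions $(1,0)$ and $(x,q)$. Its supergradient is then unique at every point, which for a concave function implies continuous differentiability.
\end{proof}

In Example \ref{exHK}, let $\fu(x,q)$ be the value with the claim $q\EN_T$, for any $q\in\R$. A number $p$ is a {\bf marginal utility-based price} at $(x,q)$ if $\fu(x-q'p,q+q')\le\fu(x,q)$ for all $q'\in\R$.

\begin{cor}
In Example \ref{exHK}, suppose that $\fu_0$ is finite on $(0,\infty)$ and that $S^\tau$ is continuous, as it is when $\tau=0$. Let $(x,q)$, with $q\ne0$, be an interior point of the set of feasible positions. Then $\fu$ is continuously differentiable near $(x,q)$, and $\partial_q\fu/\partial_x\fu$ is the only marginal utility-based price at $(x,q)$.
\end{cor}

\begin{proof}
The Standing Assumption follows from (R2). Apply Propositions \ref{suff}(b) and \ref{joint} to the claims $\EN_T$ and $-\EN_T$. The inequality $\partial_x\fu>0$ follows from (R1), as in the first lines of the proof of Theorem \ref{main}(iv).
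\end{proof}

The corollary does not extend to two claims, even in Samuelson's model; see \cite{LSZ20}.

\subsection{Continuous prices without short sales}
We show that $(0,\infty)$ cannot be replaced by $(x_0,\infty)$ in Theorem \ref{main}(ii)(c).

Under a probability $\QQ$, let $S$ be a Brownian motion on $[0,T]$ started at zero, and let $\eta$ be independent of $S$ with density $2r$ on $(0,1)$. The filtration is that of $S$, with $\eta$ revealed at $T$. Put $F=\{S_T\ge0\}$. In Example \ref{exKZ} take
\[
\frac{d\PP}{d\QQ}=\tfrac15\ind F+\tfrac95\ind{F^c},\quad \KK=[0,\infty),\quad\mu=\delta_T,\quad U=\log,\quad\EN_T=\eta+\ind{F^c}.
\]
The claim $\ind F-\frac12$ is replicated by a nonnegative portfolio with bounded gains, so $x_0\le-\frac12$. Let
\[
\psi_1=\tfrac15\EE[1/\eta]=\tfrac25,\qquad\psi_2=\tfrac95\EE[1/(1+\eta)]\ge\tfrac9{10},
\]
and put $\Psi=\psi_1\ind F+\psi_2\ind{F^c}$ and $\bar\psi=\EE_\QQ[\Psi]<\psi_2$.

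For an $x$-feasible $H$, the variable $X_T=x+(H\cdot S)_T$ is a function of the path of $S$. Since $\eta$ is independent of $S$ and has essential infimum zero, $X_T\ge0$ on $F$. Concavity of the logarithm gives
\[
\EE\log(X_T+\EN_T)\le\EE\log\EN_T+\EE_\QQ[\Psi X_T].
\]
We bound the last term in two ways. First, $\EE_\QQ[\Psi X_T]\le\psi_2\EE_\QQ[X_T]\le\psi_2x$. Secondly, $\EE_\QQ[\Psi\,|\,\FF_t]$ is a decreasing function of $S_t$. By Girsanov's theorem, $S$ has nonpositive drift under the measure with $\QQ$-density $\Psi/\bar\psi$. As $H\ge0$ and $H\cdot S$ is bounded from below, $\EE_\QQ[\Psi X_T]\le\bar\psi x$.

Since $\fu(0)\ge\EE\log\EN_T>-\infty$, both $\bar\psi$ and $\psi_2$ are supergradients of $\fu$ at the interior point $0$ of its domain.

\appendix
\section{Proof of the main theorem \ref{main}}\label{app}

We shall use two facts repeatedly. First, every sequence in $\lz$ has forward convex combinations that converge $m$-a.e.\ to a $[0,\infty]$-valued limit. This is \cite[Lemma A1.1]{DS94}, applied to a probability equivalent to $m$. Secondly,
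\begin{equation}\label{pos}
\text{for each $\delta>0$ there is a strictly positive $c^\delta\in\cA^0(\delta)$ with }\UU(c^\delta/2)>-\infty .
\end{equation}
Indeed, choose $c'\in\cA^0(\delta/4)$ with $\UU(c')>-\infty$, and let $c^\delta=2c'+\frac\delta2e^{-\kappa}$.

\subsection{Existence in the dual problem}

\begin{lem}\label{lemdual}
Let $\GG\subseteq\R\times\lz$ be nonempty and convex. Suppose that for each $\delta>0$ there is a strictly positive $c^\delta\in\lz$ with $\UU(c^\delta/2)>-\infty$ and $\GG+(\delta,c^\delta)\subseteq\GG$. Let $y\ge0$ be such that
\[
\gamma\triangleq\sup_{(x,c)\in\GG}[\UU(c)-xy]<\infty .
\]
Let $(x_n,c^n)$ be a maximizing sequence such that $c^n\to\bar c$ in $[0,\infty]$, $m$-a.e. Put
\[
Y=U'(\bar c),\qquad \pi=\sup_{(x,c)\in\GG}[\scl Yc-xy].
\]
Then $Y\in\lz$, $V(Y)$ is integrable, and
\begin{equation}\label{strong}
\gamma=\int V(Y)\,dm+\pi,\qquad \scl Y{c^n}-x_ny\to\pi .
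\end{equation}
\end{lem}

Such a sequence always exists, since convex combinations preserve the maximizing property.

\begin{proof}
The hypothesis on $\GG$ gives $\gamma>-\infty$. We may assume that all the errors $r_n=\gamma-\UU(c^n)+x_ny$ are finite. Choose $\eps_n\in(0,1)$ with $\eps_n\to0$ and $r_n/\eps_n\to0$. Fix $(x,c)\in\GG$ and $\delta>0$, and put
\[
f=c+c^\delta,\qquad b_n=(1-\eps_n)c^n+\eps_nf,\qquad Y_n=U'(b_n).
\]
Then $Y_n\to Y$ a.e., and
\[
U(b_n)=V(Y_n)+b_nY_n\ge(1-\eps_n)U(c^n)+\eps_n\big[V(Y_n)+fY_n\big].
\]
Moreover,
\begin{equation}\label{lower}
V(Y_n)+fY_n\ge U(c^\delta/2)+\tfrac12fY_n,
\end{equation}
so all negative parts are integrable. Convexity of $\GG$ gives
\[
\UU(b_n)\le\gamma+y\big[(1-\eps_n)x_n+\eps_n(x+\delta)\big].
\]
Combining these inequalities and dividing by $\eps_n$, we get
\[
\int\big[V(Y_n)+fY_n\big]\,dm\le\gamma+(x+\delta)y+r_n/\eps_n .
\]
By \eqref{lower} and Fatou's lemma, $\scl Yf<\infty$; in particular $Y$ is finite. A second use of Fatou's lemma shows that $V(Y)+fY$ is integrable, with integral at most $\gamma+(x+\delta)y$. Hence $V(Y)$ is integrable, and
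\[
\int V(Y)\,dm+\scl Yc-xy\le\gamma+\delta y .
\]
As $(x,c)$ and $\delta$ are arbitrary, $\int V(Y)\,dm+\pi\le\gamma$. On the other hand,
\[
\gamma-r_n\le\int V(Y)\,dm+\scl Y{c^n}-x_ny\le\int V(Y)\,dm+\pi ,
\]
and \eqref{strong} follows.
\end{proof}

\begin{prop}\label{propdual}
Assertion (i) of Theorem \ref{main} holds. Moreover:
\begin{itemize}
\item[(a)] If $\fv(y)<\infty$, then $\|Y^y\|\le y$, and there are $x_n\in\R$ and $c^n\in\cA(x_n)$ such that $c^n\to I(Y^y)$ a.e.\ and
\begin{equation}\label{seq}
\UU(c^n)-x_ny\to\fv(y),\qquad \scl{Y^y}{c^n}-x_ny\to\pi(y,Y^y).
\end{equation}
\item[(b)] If $y$ is a supergradient of $\fu$ at $x>x_0$, one may take $x_n=x$ in (a). The process $Y^y$ is the same for all supergradients $y$ at $x$.
\end{itemize}
\end{prop}

\begin{proof}
For $x_0<x'<x$, \eqref{add} gives $\fu(x)\ge\fu_0(x-x')>-\infty$. The function $\fu$ is concave, nondecreasing and finite at one point of $(x_0,\infty)$. So it is finite on that interval.

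By \eqref{add} and \eqref{pos}, the set $\GG=\{(x,c):c\in\cA(x)\}$ satisfies the hypothesis of Lemma \ref{lemdual}, and $\gamma=\sup_{x>x_0}[\fu(x)-xy]$. The inequality $U(c)\le V(Y)+cY$ gives $\gamma\le\fv(y)$. If $\gamma<\infty$, the lemma gives equality, a minimizer, and a sequence as in (a). The minimizer is unique, since $V$ is strictly convex and $\pi(y,\cdot)$ is convex. The formula for $\fu(x)$ holds because $\fu$ has a nonnegative supergradient at $x$.

Fix $x>x_0$ and $c\in\cA^0(1)$. Then $\lambda c\in\cA(x+\lambda)$ for $\lambda>0$, so
\[
\lambda\big(\scl{Y^y}c-y\big)\le\pi(y,Y^y)+xy .
\]
Letting $\lambda\to\infty$ gives $\|Y^y\|\le y$.

For (b), choose $c^n\in\cA(x)$ with $\UU(c^n)\to\fu(x)$ and $c^n\to\bar c$ a.e. The sequence $(x,c^n)$ is maximizing in Lemma \ref{lemdual} for every supergradient $y$ at $x$. Hence $Y^y=U'(\bar c)$ for all of them.
\end{proof}

\subsection{Differentiability of the value function}
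By Proposition \ref{propdual}(b), it remains to show that $Y^y$ determines $y$. The next lemma is the main step.

\begin{lem}\label{key}
Suppose that the model splits at $a$ and that $\fv(y)<\infty$. Put $Y=Y^y$ and $\pi=\pi(y,Y)$. Let $x>a$, let $(H,c)$ be $x$-feasible, and let $\xi$ be a surplus of $H$. Let $g\in\lz$ be such that $0<g\le I(Y)$ and $G_t=\int_{[0,t]}g\,d\kappa$ is finite for all $t$. Then
\[
\Lambda(\eps)\triangleq\frac1\eps\,\EE\int_0^\infty Y_t\,d(G_t\wedge\eps\xi),\qquad\eps>0,
\]
satisfies
\begin{equation}\label{sandwich}
\scl Yc-ay-\pi\ \le\ \liminf_{\eps\downarrow0}\Lambda(\eps)\ \le\ \sup_{\eps>0}\Lambda(\eps)\ \le\ (x-a)\|Y\| .
\end{equation}
\end{lem}

\begin{proof}
Let $H^a$ and $D$ be as in Definition \ref{split}, with $\xi=D_\tau\ind{\{\tau<\infty\}}$.

\emph{Step 1: the upper bound.} The process $G\wedge\eps\xi$ vanishes before $\tau$. It is therefore adapted, and its increments are dominated by those of $G$. So it has a progressive $d\kappa$-density $s^\eps$, with $0\le s^\eps\le g$ and $\scl Y{s^\eps}=\eps\Lambda(\eps)$. The portfolio $\eps(H-H^a)\ind{(0,\tau]}$, with initial wealth $\eps(x-a)$, has the value $\eps D^\tau\ge G\wedge\eps\xi$. Hence $s^\eps\in\cA^0(\eps(x-a))$, and $\Lambda(\eps)\le(x-a)\|Y\|$.

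\emph{Step 2: a competing strategy.} Take $(x_n,c^n)$ from Proposition \ref{propdual}(a), and portfolios $H^n$ such that $(H^n,c^n)$ is $x_n$-feasible. Fix $\lambda>1$, $k\in\N$ and $\eps\in(0,1)$. Define the stopping time
\[
\theta=\tau+\tfrac1k\ind{\{\xi>0,\ \kappa_\tau=0\}} .
\]
The amount saved from $c^n$ will be $(1-\eps)R^n$, where
\[
s=s^{\lambda\eps},\qquad R^n_t=\int_{[0,t]}(s\wedge c^n)\,d\kappa .
\]
The event on which the savings suffice is
\[
\Gamma_n=\{\tau<\infty,\ \eps D_\theta\le(1-\eps)R^n_\theta\}\in\FF_\theta .
\]
Consider the initial wealth $\tilde x=(1-\eps)x_n+\eps a$ and the pair
\begin{align*}
\tilde H&=(1-\eps)H^n+\eps\big[H^a+\ind{\Gamma_n}\ind{(\theta,\infty)}(H-H^a)\big],\\
\tilde c&=(1-\eps)(c^n-s\wedge c^n)+\eps\,c\,\ind{\Gamma_n}\ind{[\theta,\infty)} .
\end{align*}
The bracket equals $H^a$ or $H$ at each time, so $\tilde H$ is a portfolio. Each of the processes
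\[
W^n=x_n+H^n\cdot S-C^n,\qquad W^a=a+H^a\cdot S,\qquad W=x+H\cdot S-C
\]
dominates $-B$. Let $\tilde W=\tilde x+\tilde H\cdot S-\tilde C$. Outside $\Gamma_n\cap\{t\ge\theta\}$ we have
\[
\tilde W_t=(1-\eps)W^n_t+\eps W^a_t+(1-\eps)R^n_t\ge-B_t .
\]
On $\Gamma_n\cap\{t\ge\theta\}$, with the convention $C_{0-}=0$, we have
\[
\tilde W_t=(1-\eps)W^n_t+\eps W_t+\eps C_{\theta-}+\big[(1-\eps)R^n_t-\eps D_\theta\big]\ge-B_t .
\]
Thus $\tilde c\in\cA(\tilde x)$. The definition of $\pi$ now gives
\begin{equation}\label{compete}
\pi\ge(1-\eps)\big[\scl Y{c^n}-x_ny\big]-\lambda\eps\Lambda(\lambda\eps)
+\eps\big[\scl Y{c\ind{\Gamma_n}\ind{[\theta,\infty)}}-ay\big].
\end{equation}
All terms here are finite.

\emph{Step 3: passage to the limit.} First let $n\to\infty$. Since $c^n\to I(Y)\ge g\ge s$ a.e., dominated convergence on each path gives $R^n_\theta\to G_\theta\wedge\lambda\eps\xi$ a.s.\ on $\{\tau<\infty\}$. On $\{\tau<\infty,\ \xi=0\}$ we have $D_\theta=0$, so this event lies in every $\Gamma_n$. Consequently $\liminf_n\ind{\Gamma_n}\ge\ind{\Gamma^\eps}$, where
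\[
\Gamma^\eps=\{\tau<\infty\}\cap\Big(\{\xi=0\}\cup\{\eps D_\theta<(1-\eps)(G_\theta\wedge\lambda\eps\xi)\}\Big).
\]
By \eqref{seq}, the first bracket in \eqref{compete} tends to $\pi$. Fatou's lemma and division by $\eps$ yield
\[
\scl Y{c\ind{\Gamma^\eps}\ind{[\theta,\infty)}}\le\pi+ay+\lambda\Lambda(\lambda\eps).
\]

Next let $\eps\downarrow0$, along a sequence that realizes the lower limit of $\Lambda(\lambda\eps)$. On $\{\xi>0\}$, the definitions of $\tau$ and $\theta$ give $\kappa_\theta>0$, hence $G_\theta>0$. On this event $G_\theta\wedge\lambda\eps\xi=\lambda\eps\xi$ for all small $\eps$. With
\[
\Gamma=\{\tau<\infty\}\cap\big(\{\xi=0\}\cup\{D_\theta<\lambda\xi\}\big),
\]
Fatou's lemma gives
\[
\scl Y{c\ind{\Gamma}\ind{[\theta,\infty)}}\le\pi+ay+\lambda\liminf_{\eps\downarrow0}\Lambda(\eps).
\]

Now let $k\to\infty$. By right-continuity, $D_\theta\to\xi<\lambda\xi$ on $\{\xi>0\}$. So $\ind\Gamma\to1$ on $\{\tau<\infty\}$. The measure $m$ charges neither $[0,\tau)$ nor the graph of $\tau$ on $\{\kappa_\tau=0\}$. Hence $\ind\Gamma\ind{[\theta,\infty)}\to1$, $m$-a.e., and the left side tends to $\scl Yc$. Letting $\lambda\downarrow1$ proves the first inequality in \eqref{sandwich}.
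\end{proof}

\subsection{Existence in the primal problem}

\begin{lem}\label{lemprimal}
Assume the hypotheses of Theorem \ref{main}(iv), and let $y>0$. Let $(x_n,c^n)$ be as in Proposition \ref{propdual}(a), with $x_n\to\bar x\in\R$. Then $\bar c=I(Y^y)$ is finite, and
\[
\UU(\bar c)=\fv(y)+\bar xy,\qquad\scl{Y^y}{\bar c}=\pi(y,Y^y)+\bar xy .
\]
\end{lem}

\begin{proof}
By (R1), $\bar c\in\cA(\bar x+1)$. Fatou's lemma and \eqref{seq} give $\scl{Y^y}{\bar c}\le\pi(y,Y^y)+\bar xy$. Therefore
\[
\UU(\bar c)=\int V(Y^y)\,dm+\scl{Y^y}{\bar c}\le\fv(y)+\bar xy .
\]
Both claims follow once we prove the reverse inequality. Let $z>0$. By (R2) and Proposition \ref{propdual}(a), $\scl{Y^z}{c^n}\le(x_n+b)z$. The processes $U(c^n)-c^nY^z$ are bounded above by the integrable process $V(Y^z)$. So Fatou's lemma gives
\[
\fv(y)+\bar xy=\lim_n\UU(c^n)\le\UU(\bar c)+(\bar x+b)z .
\]
Now let $z\downarrow0$.
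\end{proof}

\subsection{Proof of the Main Theorem \ref{main}}

(i) This is contained in Proposition \ref{propdual}.

\smallskip
(ii) Let $x>a$, let $y$ be a supergradient of $\fu$ at $x$, and put $Y=Y^y$. By Proposition \ref{propdual}(b) and \eqref{seq},
\[
\sup_{c\in\cA(x)}\scl Yc=xy+\pi(y,Y).
\]
Apply Lemma \ref{key} with $g=I(Y)\wedge1$, which is positive because $Y$ is finite. Taking the supremum over $c\in\cA(x)$ in \eqref{sandwich}, we get $(x-a)y\le(x-a)\|Y\|$. Together with Proposition \ref{propdual}(a), this gives $y=\|Y\|$.

The process $Y$ does not depend on the choice of supergradient, so the supergradient is unique. A differentiable concave function is continuously differentiable. This proves the first claim and \eqref{norm}.

On the interval $(\fu'(\infty),\fu'(a+))$ the function $\fv$ is finite. Suppose that it is affine on an open subinterval $J$, and pick $x>a$ with $\fu'(x)\in J$. Then $\fv(y)+xy$ is affine on $J$ and attains its minimum $\fu(x)$ there, so it is constant on $J$. Every point of $J$ is then a supergradient of $\fu$ at $x$, a contradiction.

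Cases (a) and (b) follow from Proposition \ref{suff}(a),(b), applied at each $a>x_0$ with any $a$-feasible $\bar H$. Cases (c) and (d) follow from Proposition \ref{suff}(b),(c), with $a=0$ and $\bar H=0$.

\smallskip
(iii) Let $y=\fu'(x)$. The constant sequence $(x,\hat c)$ is maximizing in Lemma \ref{lemdual}. Hence $Y^y=U'(\hat c)$ and $\scl{Y^y}{\hat c}=xy+\pi(y,Y^y)$. Apply Lemma \ref{key} with $(H,c)=(\hat H,\hat c)$ and $g=\hat c$. Both ends of \eqref{sandwich} equal $(x-a)y$, which proves \eqref{env}. If $\tau=0$, then $\xi=x-a$, and \eqref{env0} follows by rescaling $\eps$.

\smallskip
(iv) Let $y$ be a supergradient of $\fu$ at $x>x_0$. By Proposition \ref{propdual}(b) and (R1), $I(Y^y)\in\cA(x)$. In particular $I(Y^y)$ is finite, so $Y^y>0$ and $y\ge\|Y^y\|>0$. Thus $\fu$ is strictly increasing.

Lemma \ref{lemprimal}, with $x_n=x$, shows that $I(Y^y)$ is optimal. It is the only optimizer, because $U$ is strictly concave. Since $\fu$ is strictly increasing, different values of $x$ have different optimizers. Strict concavity of $U$ then makes $\fu$ strictly concave.

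If $\fv$ had two subgradients $-x_1\ne-x_2$ at some $y>0$, then $\fu$ would be affine between $x_1$ and $x_2$. Hence the convex function $\fv$ is continuously differentiable on $(0,\infty)$.

Finally, fix $y>0$ and a sequence as in Proposition \ref{propdual}(a). We have $x_n\ge x_0$ and $\UU(c^n)-x_ny\le\fv(y/2)-x_ny/2$. So $(x_n)$ is bounded, and we may assume that $x_n\to\bar x$. For every $z>0$,
\[
\fv(z)\ge\lim_n\,[\UU(c^n)-x_nz]=\fv(y)-\bar x(z-y).
\]
Therefore $\fv'(y)=-\bar x$, and Lemma \ref{lemprimal} gives the stated formula. \qed

\end{document}
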